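\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Beyond the Hyperfast Rate: Near-Optimal Deterministic Methods for Highly Smooth Convex Functions with Decaying Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dimension-free worst case, no amount of additional smoothness takes first-order methods beyond the rate $N^{-2}$, or second-order methods beyond the hyperfast rate $N^{-5}$. We determine what replaces these barriers for deterministic methods when the Hessian eigenvalues decay at every point of the space. For convex functions with bounded Hessian trace and Lipschitz $p$th derivative, $p\ge4$, the optimal second-order rate is $N^{-5-\frac{p-3}{2(p-1)}}$ up to logarithmic factors. More generally, if the $j$th eigenvalue is $O(j^{-\beta})$ with $\beta\le1$, we find the optimal exponent for every oracle order $q\ge2$ and every $p\ge2\lfloor q/2\rfloor+2$. For first-order methods we find the minimax error for every $p\ge2$ and every sequence of eigenvalue bounds, up to factors that are $N^{o(1)}$ at polynomial accuracy. In particular, gradients attain the conjugate gradient rate $N^{-2-\beta+o(1)}$ exactly when $p\ge\beta+1$. All bounds count oracle calls only.
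\end{abstract}

\section{Introduction}

The theory of high-order methods in convex optimization has grown quickly since Yu.~Nesterov showed that regularized Taylor models are convex \cite{nesterov2021implementable}. If the $p$th derivative is Lipschitz and the oracle returns all derivatives up to order $p$, the optimal rate is $N^{-(3p+1)/2}$. The lower bound is in \cite{arjevani2019oracle}, and the matching methods \cite{carmon2022optimal,kovalev2022first} descend from the Monteiro--Svaiter scheme \cite{monteiro2013accelerated}.

A different question arises when the function is smoother than the oracle can see. Nesterov \cite{nesterov2021superfast} found that a Lipschitz third derivative gives second-order methods the superfast rate $N^{-4}$. Kamzolov and Gasnikov \cite{kamzolov2020hyperfast} improved it to the hyperfast rate $N^{-5}$, up to logarithms. They also explained why the effect should stop there: the worst-case functions for orders one and three are polynomials, which further smoothness assumptions do not exclude. For this reason they did not expect superfast first-order schemes to exist. Dorn \cite{dorn2026optimal} recently proved that, under a bound on the Hessian norm, the second-order rate remains $N^{-5}$ for every $p\ge3$.

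The machine learning problems that motivate \cite{kamzolov2020hyperfast} have one more property. With normalized data, the Hessian of the empirical loss has bounded \emph{trace} at every point, and its eigenvalues often decay faster still. For quadratics, conjugate gradients exploit such decay \cite{axelsson1986rate}. Liu et al.\ \cite{liu2023accelerated} gave near-optimal gradient bounds for quadratics with decaying spectrum. For convex functions with Lipschitz Hessian and bounded trace they obtained the rate $N^{-7/3}$, against $N^{-3}$ for quadratics. We ask how much higher-order smoothness is worth in this setting.

Let the $p$th derivative be Lipschitz, and let the $j$th largest Hessian eigenvalue be $O(j^{-\beta})$ uniformly on the whole space. The eigenvectors may vary from point to point. Our first result concerns oracles of order $q\ge2$. Let $s$ be the smallest even integer greater than $q$. For $p\ge s$ and $0\le\beta\le1$, the optimal dimension-free deterministic rate is $N^{-\alpha}$ up to logarithms, where
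\begin{equation}\label{eq_alpha}
\alpha=\frac{3s-2}{2}+\frac{p+1-s}{p-1}\Big(\beta-1+\frac2s\Big)_+ .
\end{equation}
So for $p\ge4$, second-order methods beat the hyperfast rate as soon as $\beta>1/2$. Under bounded trace the exponent is $5+\frac{p-3}{2(p-1)}$. Every further derivative helps, and the limit is $11/2$.

Our second result determines the deterministic first-order complexity for every $p\ge2$ and every sequence of eigenvalue bounds, up to factors that are $N^{o(1)}$ at polynomial accuracy. For power decay, the class is as easy as its quadratics exactly when $p\ge\beta+1$. For example, gradients alone give the rate $N^{-4+o(1)}$ for $(p,\beta)=(3,2)$ and $N^{-5+o(1)}$ for $(p,\beta)=(4,3)$. Both results are about oracle complexity, and we make no claim about arithmetic cost.

The closest work in technique is that of Zhang, Chen, Liu and Zhang \cite{zhang2026lazy} on lazy Hessians for $p=2$. They control curvature on a sublevel set by a weighted sum of extrapolated objectives, and their lower bound uses a chain divided into blocks. We use variants of both devices. We also use space dilation along gradient differences \cite{shor1985}, the center-of-gravity method \cite{levin1965}, and acceleration by minimization over balls \cite{carmon2020ball}. The main new ingredients are a bound on high derivatives in typical directions (Lemma~\ref{lem_typical}) and a multilevel argument that adds up curvature observed at different iterates (Theorem~\ref{thm_first}).

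Section 2 builds an accelerated envelope common to all oracle orders. Section 3 proves \eqref{eq_alpha}, and Section 4 treats first-order methods. Section 5 gives examples, and Section 6 lists open questions.

\section{Accelerated Space-Dilation Envelope}

We minimize a convex function $f\in C^p(\R^n)$, $p\ge2$, which has a minimizer $x_*$ with Euclidean norm $\|x_*\|\le R$. We assume that for all $x,y\in\R^n$ and $j\le n$,
\begin{equation}\label{eq_class}
\|D^pf(x)-D^pf(y)\|\le L_p\|x-y\|,\qquad \lambda_j(\nabla^2f(x))\le\sigma_j .
\end{equation}
Here $\lambda_j$ is the $j$th largest eigenvalue, $\sigma_1\ge\sigma_2\ge\dots\ge0$, and $\sigma_1,L_p>0$. An oracle of order $q$ returns the value and the derivatives up to order $q$. Methods are deterministic and know $R$, $L_p$ and the $\sigma_j$. The dimension is unrestricted. Constants $C,c,C_0,C_1,\dots$ depend only on $p$, and $C,c$ may change from line to line. For an accuracy $\e$ we put $\kappa=16+\sigma_1R^2/\e$.

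We write $\Omega_q(F,x;\cdot)$ for the Taylor polynomial of degree $q$ at $x$, and $\|h\|_M^2=\la Mh,h\ra$. We also use
\[
B_F(y,x)=F(y)-F(x)-\la\nabla F(x),y-x\ra,\qquad
Q_F(x,\Sigma)=\E_{\xi\sim N(0,\Sigma)}F(x+\xi)-F(x).
\]
For convex $F$, the quantity $Q_F(x,\Sigma)$ is nonnegative and nondecreasing in $\Sigma$. Also $Q_F(x,r^2\Sigma)\ge rQ_F(x,\Sigma)$ for $r\ge1$.

Given $\e$ and a parameter $\Delta\ge8$, we \emph{normalize} the problem by passing to $\frac\Delta\e f(R\Delta^{-3/2}x)$. Now $\|x_*\|\le\Delta^{3/2}$, the target accuracy is $\Delta$, and the constants change by
\begin{equation}\label{eq_norm}
\sigma_j\mapsto\frac{\sigma_jR^2}{\Delta^2\e},\qquad L_p\mapsto\frac{L_pR^{p+1}}{\Delta^{(3p+1)/2}\e}.
\end{equation}
The algorithms are written for the normalized problem, for which we put $L=\max\{1,\sigma_1\}$.

The envelope is built from \emph{steps} with two parameters $\Lambda,\Gamma>0$. A step receives a convex function $G$, points $x,v$ and a matrix $M\succeq I$. It returns a point $x'$ within distance $1$ of the segment $[x,v]$, with $G(x')\le G(x)$, and one of three outcomes.
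\begin{itemize}
\item[(D)] A descent: $G(x')\le G(x)-1$.
\item[(C)] A cut: a vector $g$ with $\la g,v-w\ra>\frac\Delta8\|g\|_{M^{-1}}$ whenever $G(w)\le G(x)-\Delta/2$.
\item[(W)] A witness of curvature: a vector $h$ with $\|h\|_M=1$ and $B_G(x'+\Lambda h,x')\ge\Gamma$.
\end{itemize}
Sections 3 and 4 implement the steps. They are applied to surrogates of $f$. For an integer $J\ge2$ and an \emph{anchor} $z$, define
\[
\mathcal S_zF(x)=F(z)+\sum_{i=1}^J\omega_i\, i\Big[F\Big(z+\frac{x-z}{i}\Big)-F(z)\Big],\qquad \omega_i=\frac{2^{i-1}}{2^J-1}.
\]
This is a variant of the extrapolated objective of \cite{zhang2026lazy}. One oracle call for $\mathcal S_zF$ costs $O(J)$ calls for $F$.

Fix levels $1=\mu_0\le\mu_1\le\dots\le\mu_d$. Let $\gamma$ be the measure $N(0,\varsigma^2I)$ with $\varsigma=\Delta/(12\sqrt J)$. In the algorithms, $M$ and $\mathcal K$ are global variables, and $v$ is always the centroid of $\gamma$ restricted to $\mathcal K$.

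\begin{algorithm}[H]
\caption{$\mathrm{Descend}(F,z,i)$, a call of level $i$}\label{alg_descend}
\begin{algorithmic}[1]
\STATE Set $G=\mathcal S_zF$ and $x=z$.
\LOOP
\STATE If $i>1$, set $x:=\mathrm{Descend}(G,x,i-1)$. If $i=1$, make a step for $(G,x,v,M)$ and set $x:=x'$.
\STATE \textbf{Exit test:} if $F(z+(x-z)/J)\le F(z)-\mu_i$, \textbf{return} $z+(x-z)/J$.
\STATE If $i=1$ and the outcome was (C), record the cut: $\mathcal K:=\mathcal K\cap\{w:\la g,w-v\ra\le0\}$.
\STATE If $i=1$ and the outcome was (W), record the witness:
\[
y'=\nabla G(x+\Lambda h)-\nabla G(x),\qquad y=y'/\|y'\|_{M^{-1}},\qquad M:=M+yy^\top .
\]
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Accelerated Space-Dilation Envelope}\label{alg_env}
\begin{algorithmic}[1]
\STATE Set $z=0$.
\FOR{phase $\nu=J-1,\dots,0$}
\STATE Set $\mathcal K=\R^n$.
\STATE Repeat the \emph{root call} $M:=I$, $z:=\mathrm{Descend}(2^{-\nu}f,z,d)$. After $T$ steps in this phase, abandon the current root call and keep its anchor $z$.
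\ENDFOR
\RETURN $z$
\end{algorithmic}
\end{algorithm}

The first lemma moves curvature from an iterate back to its anchor.

\begin{lemma}\label{lem_transfer}
Let $F$ be convex with $\nabla^2F\preceq LI$, and let $G=\mathcal S_zF$. Then $G$ is convex, $G\le F$ and $G(z)=F(z)$. The Lipschitz constants of its derivatives do not exceed those of $F$. If $G(x)\le F(z)$ and $F(z+(x-z)/J)>F(z)-\mu$, then $G(x)>F(z)-J\mu$, and for all $\Sigma\succeq0$,
\begin{equation}\label{eq_transfer}
Q_G(x,\Sigma)\le Q_F(z,\Sigma)+2J\mu+2^{-J}L\tr\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
Take $z=0$ and $F(0)=0$, and put $\phi_i(x)=iF(x/i)$, so that $G=\sum\omega_i\phi_i$. By convexity $F=\phi_1\ge\dots\ge\phi_J$. This and the chain rule give all claims except \eqref{eq_transfer}.

Put $\bar\phi_i=\phi_i(x)+J\mu\ge0$ and $A=\sum\omega_i\bar\phi_i=G(x)+J\mu\le J\mu$. Convexity gives $\phi_i(x+\xi)\le\phi_{i-1}(x)+F(\xi)$ for $i\ge2$. Smoothness gives $\E\phi_1(x+\xi)\le\phi_1(x)+\frac L2\tr\Sigma$. Hence
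\[
\E G(x+\xi)+J\mu\le\omega_1\bar\phi_1+\sum_{i\ge2}\omega_i\bar\phi_{i-1}+Q_F(0,\Sigma)+2^{-J}L\tr\Sigma .
\]
Since $\omega_i=2\omega_{i-1}$, the first two terms on the right add up to at most $3A$. Subtract $A$ from both sides.
\end{proof}

The hypotheses of the lemma hold wherever a subcall or a step starts, and wherever a witness is recorded. The next lemma turns witnesses into curved directions that are well spread.

\begin{lemma}\label{lem_witness}
Let $y_1,\dots,y_m$ be the first $m$ vectors recorded in a root call, at points $x_t$ and for functions $G_t$. Let $P$ be the orthogonal projector onto a subspace of codimension $k'$ in their span, where $k'\ln(1+mL^2\Lambda^4/\Gamma^2)\le m/4$. Then there are vectors $u_t$ and a set $\mathcal I$ of at least $m/4$ indices such that $\|u_t\|\le1$, $\sum_tu_tu_t^\top\preceq2P$, and
\[
Q_{G_t}(x_t,r^2\Lambda^2u_tu_t^\top)\ge\Gamma\,(r/11-1)\qquad\text{for all }t\in\mathcal I,\ r>0 .
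\]
\end{lemma}
\begin{proof}
Let $M_t=I+\sum_{i<t}y_iy_i^\top$ and $a=\|y_t'\|_{M_t^{-1}}$. The function $\psi(w)=B_{G_t}(x_t+w,x_t)$ is convex and nonnegative, vanishes at $0$, and has gradient $y_t'$ at $\Lambda h$. Thus $\Gamma\le\Lambda\la y_t',h\ra\le\Lambda a$ and $\psi(\Lambda u)\ge\Lambda\la y_t',u-h\ra\ge\Lambda a(\la y_t,u\ra-1)$. It follows that
\begin{equation}\label{eq_wit}
\psi(\Lambda u)\ge\Gamma(\la y_t,u\ra-1)_+\quad\text{for all }u,\qquad \|y_t\|\le L\Lambda^2/\Gamma .
\end{equation}
Let $\tilde M_t$ be the compression of $M_t$ to the range of $P$. Put $u_t=\tilde M_t^{-1}Py_t$ and $\alpha_t=\la y_t,u_t\ra$. Then $\|u_t\|^2\le\alpha_t\le\|y_t\|^2_{M_t^{-1}}=1$, and
\[
\tilde M_t^{-1}-\tilde M_{t+1}^{-1}=\frac{u_tu_t^\top}{1+\alpha_t},\qquad\det\tilde M_{t+1}=(1+\alpha_t)\det\tilde M_t .
\]
The first identity gives $\sum u_tu_t^\top\preceq2P$. Since $\det M_{m+1}=2^m$, eigenvalue interlacing gives
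\[
\sum_t\ln(1+\alpha_t)\ge m\ln2-k'\ln\lambda_1(M_{m+1})\ge m(\ln2-\tfrac14).
\]
So $\mathcal I=\{t:\alpha_t\ge\frac14\}$ satisfies $|\mathcal I|\ln2\ge m(\ln2-\frac12)$, and $|\mathcal I|\ge m/4$. Finally, apply \eqref{eq_wit} to $u=r\zeta u_t$ with $\zeta\sim N(0,1)$, and use $\E\zeta_+/4>1/11$.
\end{proof}

The complexity of the envelope now depends only on the number of witnesses.

\begin{theorem}\label{thm_env}
Let $m\ge1$, $T=\lceil\Delta(2(2J)^d+4m/\mu_d+161J)\rceil$ and $\bar R=\Delta\sqrt T+JT$. Suppose that
\begin{equation}\label{eq_J}
2Jd\mu_d\le\Delta,\qquad 2^J\ge(16L\bar R)^2 .
\end{equation}
Then all points $z,x,v$ in Algorithm~\ref{alg_env} have norm at most $\bar R$. If every root call records at most $m$ witnesses, the output satisfies $f(z)-f(x_*)\le\Delta$.
\end{theorem}
\begin{proof}
A halfspace whose boundary passes through the centroid of a log-concave measure carries at least $1/e$ of its mass \cite{lovasz2007}. So after $n_c$ cuts,
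\begin{equation}\label{eq_grunbaum}
e^{-n_c}\le\gamma(\mathcal K)\le(1-1/e)^{n_c},
\end{equation}
where the upper bound needs all $g$ to be nonzero. By Jensen's inequality, $e^{\la u,v\ra}\le e^{\varsigma^2\|u\|^2/2}/\gamma(\mathcal K)$. Taking $u=v/\varsigma^2$ gives $\|v\|^2\le2\varsigma^2T\le\Delta^2T$. Each of the $JT$ steps leaves the convex hull of earlier points by at most $1$. This proves the norm bound.

The initial gap is at most $L\Delta^3/2\le2^J\Delta$. So it suffices to show that a phase reduces the gap of $F=2^{-\nu}f$ from $2\Delta$ to $\Delta$. Suppose it does not. Then all root anchors of the phase have gap above $\Delta$. Each completed root call gains $\mu_d$, so there are $K\le2\Delta/\mu_d$ root calls.

By Lemma~\ref{lem_transfer}, a call of level $i>1$ makes at most
\begin{equation}\label{eq_children}
J\mu_i/\mu_{i-1}+1\le2J\mu_i/\mu_{i-1}
\end{equation}
subcalls. For $i=1$, the same number bounds the steps that record neither a cut nor a witness. So the phase has at most $K(2J)^d\mu_d$ such steps, and at most $Km$ witnesses.

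It remains to count cuts. Applying Lemma~\ref{lem_transfer} on each level shows that every step has $G\le F$ and $G(x)\ge F(z)-Jd\mu_d$, where $z$ is the root anchor. Hence $G(x_*)\le G(x)-\Delta/2$. So (C) applies with $w=x_*$, and in particular $g\ne0$.

Let $\bar M=I+\sum yy^\top$, summed over the whole phase. The inequality $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$ gives $\det\bar M\le2^{Km}$. Since $\bar M\succeq M$ at all times, $\mathcal K$ contains $x_*+\mathcal C$, where
\[
\mathcal C=\{u:\ |\la g,u\ra|\le\tfrac\Delta8\|g\|_{\bar M^{-1}}\text{ for all recorded }g\}.
\]
Under $N(0,\varsigma^2\bar M^{-1})$ this set has probability at least $1-2Te^{-J}\ge\frac12$. Comparing densities gives $\gamma(\mathcal C)\ge\frac12(\det\bar M)^{-1/2}$. As $\mathcal C$ is symmetric,
\[
\gamma(\mathcal K)\ge e^{-\|x_*\|^2/(2\varsigma^2)}\gamma(\mathcal C)\ge e^{-72J\Delta}\,2^{-1-Km/2}.
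\]
By \eqref{eq_grunbaum}, $n_c\le Km+160J\Delta$. The three counts add up to less than $T$, a contradiction.
\end{proof}

The functions $2^{-\nu}f$ satisfy \eqref{eq_class} with the constants of $f$. So when counting witnesses below, we denote the function of a root call by $f$.

\section{Second-Order and Tensor Methods beyond the Hyperfast Rate}

In this section $q\ge2$, $s$ is the smallest even integer greater than $q$, and $p\ge s$. We put $\vartheta=(s-2)/(p-1)$. Second-order methods correspond to $s=4$.

We use the Landau--Kolmogorov inequality in the following form. If $|\phi|\le A$ on $[-a,a]$ and $\phi^{(p)}$ is $L'$-Lipschitz, then
\begin{equation}\label{eq_LK}
|\phi^{(r)}(0)|\le C(Aa^{-r}+L'a^{p+1-r}),\qquad r\le p .
\end{equation}
Indeed, the Taylor polynomial is bounded by $A+L'a^{p+1}$ on $[-a,a]$, and this bounds its coefficients.

The step tries to solve a proximal problem on an ellipsoid. If it fails, it finds a witness in the span of its own iterates. For $q=2$, each inner iteration is a trust-region Newton step.

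\begin{algorithm}[H]
\caption{Step of Order $q\ge2$}\label{alg_high}
\begin{algorithmic}[1]
\STATE Set $w_0=\tilde x=x+\frac8\Delta(v-x)$, $\varphi(w)=G(w)+\frac12\|w-\tilde x\|_M^2$, $\mathcal B=\{w:\|w-\tilde x\|_M\le1\}$.
\FOR{$i=0$ \TO $J-1$}
\STATE Let $w_{i+1}$ minimize $\Omega_q(\varphi,w_i;\cdot)$ over $\mathcal B$.
\ENDFOR
\STATE If $G(w_J)\le G(x)-1$, \textbf{return} (D) with $x'=w_J$. Otherwise set $x'=x$ and $g=\nabla G(w_J)$.
\STATE If $\la g,\tilde x-w_J\ra\ge\|g\|_{M^{-1}}-1$, \textbf{return} (C) with $g$.
\STATE Take an $M$-orthonormal basis $(e_i)$ of $E=\operatorname{span}\{w_1-\tilde x,\dots,w_J-\tilde x,M^{-1}g\}$.
\RETURN (W) with the $h\in\{\pm e_i\}$ that maximizes $B_G(x+\Lambda h,x)$.
\end{algorithmic}
\end{algorithm}

The proof of correctness uses the superfast observation that convexity controls a derivative of odd order \cite{nesterov2021superfast,ahookhosh2024}.

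\begin{lemma}\label{lem_step}
There is a constant $C_2$ with the following property. In the setting of Theorem~\ref{thm_env} with $d=1$, suppose that
\[
\Lambda\ge C_2\sqrt J,\qquad\Gamma\ge512L\bar R^2/\Delta^2,\qquad J^{s/2}\Gamma\Lambda^{-s}+L_p\Lambda^{p+1-s}\le1/C_2 .
\]
Then Algorithm~\ref{alg_high} is a valid step.
\end{lemma}
\begin{proof}
Put $\theta=8/\Delta$. Suppose that (C) is returned. Then $\la g,x-w_J\ra\le G(x)-G(w_J)<1$. Since $\tilde x=(1-\theta)x+\theta v$, we get $\theta\la g,v-w_J\ra\ge\|g\|_{M^{-1}}-2$. If $G(w)\le G(x)-\Delta/2$, then $\la g,w_J-w\ra>\Delta/2-1$. Together these give $\la g,v-w\ra>\frac\Delta8\|g\|_{M^{-1}}$.

For (W), suppose that $B_G(x\pm\Lambda e_i,x)<\Gamma$ for all $i$. We show that the test for (C) then succeeds. The convex function $B_G(\cdot,x)$ is also at most $\Gamma$ at $x+2\theta(v-x)$, by the condition on $\Gamma$. So it is at most $\Gamma$ on the $M$-ball of radius $2\Lambda'$ around $\tilde x$ in $\tilde x+E$, where $\Lambda'=\Lambda/(4\sqrt{J+1})$. By \eqref{eq_LK}, on the concentric ball of radius $\Lambda'$ we have
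\begin{equation}\label{eq_innocent}
|D^sG(w)[u]^s|\le(C/C_2)\|u\|_M^s\qquad(u\in E).
\end{equation}

Let $\mathcal B_E=\mathcal B\cap(\tilde x+E)$ and $\delta(w)=\varphi(w)-\min_{\mathcal B_E}\varphi$. For $w,w'\in\mathcal B_E$ put $a=\|w'-w\|_M\le2$ and $\phi(t)=\varphi(w+t(w'-w))$. Then $\phi''\ge a^2$, and
\[
\frac{a^2}4\le Y:=\int_0^1\min\{t,1-t\}\phi''(t)\,dt=\phi(0)+\phi(1)-2\phi(\tfrac12)\le\delta(w)+\delta(w').
\]
Let $\pi(t)=\sum_{i\le s-3}\pi_it^i$ be the Taylor polynomial of $\phi''$ at $0$, and let $\rho\ge2$ be a constant. If $C_2$ is large in terms of $\rho$, then \eqref{eq_innocent} gives $|\phi''-\pi|\le a^2/\rho$ on $[-\rho,\rho]$. Hence $0\le\pi\le2\phi''$ there. Since $s-3$ is odd, $\pi(\pm\rho)\ge0$ implies $|\pi_{s-3}|\le\rho^{-1}\sum_i|\pi_i|$. By equivalence of norms on polynomials, $\sum_i|\pi_i|\le CY$. As $q\in\{s-2,s-1\}$, a large enough $\rho$ gives
\[
|\varphi(w')-\Omega_q(\varphi,w;w')|\le|\pi_{s-3}|+a^2/\rho\le CY/\rho\le\tfrac15(\delta(w)+\delta(w')).
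\]
Apply this with $w=w_i$, first to $w'=w_{i+1}$ and then to the minimizer of $\varphi$ on $\mathcal B_E$. We obtain $\delta(w_{i+1})\le\frac25\delta(w_i)+\frac15\delta(w_{i+1})$, that is, $\delta(w_{i+1})\le\delta(w_i)/2$.

Since $\nabla G(z)=\nabla f(z)$ at the anchor, $\delta(w_0)\le\|\nabla G(\tilde x)\|\le4L\bar R$. So $\delta(w_J)\le1/(64L)$ by \eqref{eq_J}. For $w\in\mathcal B_E$ and $t=1/(16L)$,
\[
0\le\delta(w_J+t(w-w_J))\le\delta(w_J)+t\la\nabla\varphi(w_J),w-w_J\ra+4Lt^2 .
\]
Thus $\la\nabla\varphi(w_J),w-w_J\ra\ge-\frac12$. Since $\la M(w_J-\tilde x),w-w_J\ra\le\frac14$, we get $\la g,w-w_J\ra\ge-1$. For $w=\tilde x-M^{-1}g/\|g\|_{M^{-1}}$ this is the test for (C). If $g=0$, the test holds trivially.
\end{proof}

The next lemma is the source of the gain. When the Hessian trace is bounded everywhere, high derivatives can be large only in a few directions.

\begin{lemma}\label{lem_typical}
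Let $\tau_m=\sigma_1+\dots+\sigma_m$, and put
\[
H=(\tau_mm^{-2/s})^{1-\vartheta}L_p^\vartheta,\qquad\lambda=(\tau_m/L_p)^{\frac1{p-1}}\,m^{-\frac{2(p+1)}{s^2(p-1)}} .
\]
If $\|u_t\|\le1$ and $\sum_{t=1}^mu_tu_t^\top\preceq2I$, then for every $z$,
\[
\frac1m\sum_{t=1}^mQ_f(z,\lambda^2u_tu_t^\top)\le C\ln^p(3m)\,H\lambda^s .
\]
Moreover, $L_p\lambda^{p+1-s}\le H\le\tau_m\lambda^{2-s}$ and $H\lambda^s\ge\tau_m(\tau_m/L_p)^{2/(p-1)}/m$.
\end{lemma}
\begin{proof}
Rescale $x$ and $f$ so that $\tau_m=L_p=1$. Let $\zeta$ be a standard Gaussian vector in $V=\operatorname{span}\{u_t\}$, and put $f_h(x)=\E f(x+h\zeta)$. The Laplacian of $f$ along $V$ lies in $[0,1]$. So the heat equation gives $0\le f_h-f\le h^2$ everywhere. By \eqref{eq_LK} with $a=h^{2/(p+1)}$,
\[
|D^r(f_h-f)(z)[u_t]^r|\le Ch^{2-2r/(p+1)},\qquad2\le r\le p .
\]
For $u_t\neq0$, Gaussian integration by parts gives
\[
|D^rf_h(z)[u_t]^r|\le h^{2-r}\,\E\Big[\nabla^2f(z+h\zeta)[u_t]^2\,\big|\mathrm{He}_{r-2}(\la\zeta,u_t\ra/\|u_t\|)\big|\Big],
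\]
where $\mathrm{He}_{r-2}$ is the Hermite polynomial. At every point, $\sum_t\nabla^2f[u_t]^2\le2$. The expected maximum of the Hermite factors is at most $C\ln^p(3m)$. Choosing $h=m^{-\frac{p+1}{r(p-1)}}$, we obtain
\[
\frac1m\sum_t|D^rf(z)[u_t]^r|\le C\ln^p(3m)\Big(h^{2-\frac{2r}{p+1}}+\frac{h^{2-r}}m\Big)\le C\ln^p(3m)\,c_r,\qquad c_r=m^{-\frac{2(p+1-r)}{r(p-1)}} .
\]
By Taylor's formula, the average in the statement is at most $C\ln^p(3m)\sum_{r=2}^{p+1}c_r\lambda^r$. Now $c_r\lambda^r=m^{-e_r}$, where
\[
e_r=\frac{2(p+1)}{p-1}\Big(\frac1r+\frac r{s^2}\Big)-\frac2{p-1}.
\]
This exponent is smallest at $r=s$, and $c_s=H$. The remaining claims follow from $e_{p+1}\ge e_s$, from $H,\lambda\le1$, and from $e_s\le1$.
\end{proof}

Combining the lemmas gives the convergence rate.

\begin{theorem}\label{thm_high}
Let $q\ge2$, $p\ge s$, $N\ge R^2(L_p/\sigma_1)^{2/(p-1)}$ and $1\le m\le N$. Under \eqref{eq_class}, a deterministic method reaches accuracy
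\[
\e=\frac{(\tau_mm^{-2/s})^{1-\vartheta}L_p^{\vartheta}R^s}{N^{(3s-2)/2}}
\]
with at most $N(\ln\kappa)^C$ calls to the oracle of order $q$.
\end{theorem}
\begin{proof}
Put $J=\lceil C_0\ln\kappa\rceil$ and $\Delta=NJ^{C_1}$. If $\sigma_1R^2\le\Delta^2\e$, the fast gradient method \cite{nesterov2018lectures} needs only $O(\Delta)$ calls. Otherwise $\Delta^2\le\kappa$, and we normalize. By \eqref{eq_norm}, in the new units
\[
L=\sigma_1\le\kappa,\qquad H=(N/\Delta)^{(3s-2)/2}\le J^{-C_1},\qquad(\sigma_1/L_p)^{2/(p-1)}\ge\Delta^3/N .
\]
Run Algorithms~\ref{alg_env} and~\ref{alg_high} with
\[
d=1,\qquad\mu_1=\Delta/(2J),\qquad\Lambda=\lambda/33,\qquad\Gamma=C_3J^pH\lambda^s ,
\]
where $C_3\ge1$. Then $T\le CJ\Delta$ and $\bar R\le CJ^2\Delta^{3/2}$. Lemma~\ref{lem_typical} gives $H\lambda^s\ge L\Delta J^{2C_1}$, so $\lambda\ge J^{2C_1/s}$. It also gives $L_p\Lambda^{p+1-s}\le H$. Hence the conditions of Lemma~\ref{lem_step} hold if $C_1$ is large in terms of $C_3$. Further, $\lambda^2\le\lambda^{s-2}\le\tau_m/H\le\kappa^C$. So \eqref{eq_J} and $2^{-J}L\lambda^2\le1$ hold if $C_0$ is large.

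Suppose that a root call with anchor $z$ records $m$ witnesses. Apply Lemma~\ref{lem_witness} with $k'=0$ and $r=33$, and then \eqref{eq_transfer}. For at least $m/4$ indices,
\[
Q_f(z,\lambda^2u_tu_t^\top)\ge2\Gamma-\Delta-1\ge\Gamma .
\]
For large $C_3$ this contradicts Lemma~\ref{lem_typical}. So Theorem~\ref{thm_env} applies. There are $JT$ steps, and each costs $O(J^2)$ calls.
\end{proof}

We turn to the lower bound. Call $F:\R^n\to\R$ a \emph{$q$-chain} if, for each $t<n$ and each $\xi$ with $\xi_i=0$ for $i>t$, the polynomial $\Omega_q(F,\xi;\cdot)$ depends only on the first $t+1$ coordinates.

The standard resisting oracle \cite{nemirovski1983,carmon2020lower} applies to such functions. For every deterministic method of order $q$ in $\R^{2n}$ with fewer than $n$ calls, there is a matrix $U$ with orthonormal columns such that the output $\hat x$ for $F(U^\top\cdot)$ satisfies $(U^\top\hat x)_n=0$. To see this, treat the output as the last query. Choose the $t$th column after the $t$th query, orthogonal to all queries and columns so far. The rotation preserves \eqref{eq_class} and the norm of a minimizer.

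\begin{theorem}\label{thm_high_lower}
Let $q\ge2$, $p\ge s$ and $\sigma_j=\tau j^{-\beta}$ with $0\le\beta\le1$. Let $N\ge\max\{1,R^2(L_p/\tau)^{2/(p-1)}\}$. For every deterministic method with $N$ calls of order $q$, there is a convex function satisfying \eqref{eq_class}, with $\|x_*\|\le R$, on which its error is at least
\[
c\,\tau^{1-\vartheta}L_p^\vartheta R^sN^{-\alpha},
\]
where $\alpha$ is given by \eqref{eq_alpha}. Theorem~\ref{thm_high} attains this error up to logarithmic factors. Both claims hold with $\beta=1$ if the eigenvalue bounds are replaced by $\tr\nabla^2f\le\tau$.
\end{theorem}
\begin{proof}
For the upper bound take $m=1$ if $\beta\le1-2/s$, and $m=N$ otherwise. A trace bound $\tau$ implies $\lambda_j\le\tau/j$.

For the lower bound put $n=N+1$ and
\[
\psi(x)=\Big(1+\sum_{i=1}^nx_i^s\Big)^{1/s},\qquad F(\xi)=\psi(\xi_1-b,\ \xi_2-\xi_1,\ \dots,\ \xi_n-\xi_{n-1}).
\]
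The function $F$ is convex. It is a $q$-chain because $s>q$. Its minimum equals $1$ and is attained at $(b,\dots,b)$. If $\xi_n=0$, the arguments of $\psi$ sum to $-b$. Then $F(\xi)-1\ge c\,b^sn^{1-s}$, provided $b^sn^{1-s}\le1$.

We have $\|D^r(\psi^s)\|\le C\psi^{s-r}$ for $1\le r\le p+1$, so the chain rule gives $\|D^{p+1}\psi\|\le C$. Also $\nabla^2\psi\preceq(s-1)\operatorname{diag}\big((x_i/\psi)^{s-2}\big)$, and the $j$th largest of the numbers $|x_i|/\psi$ is at most $j^{-1/s}$. Hence $\|D^{p+1}F\|\le C$ and $\lambda_j(\nabla^2F)\le Cj^{-(1-2/s)}$.

Put $\tau'=\tau n^{-(\beta-1+2/s)_+}$, $\varrho=(\tau'/L_p)^{1/(p-1)}$ and $b=R/(\varrho\sqrt n)$. Then $f(\xi)=c\tau'\varrho^2F(\xi/\varrho)$ satisfies \eqref{eq_class} and has a minimizer of norm $R$. For $\beta=1$ its Hessian trace is at most $\tau$. The condition on $N$ gives $R/\varrho\le n^{2/3}$, so $b^sn^{1-s}\le1$. The error is therefore at least $c\tau'\varrho^{2-s}R^sn^{1-3s/2}$, which is the stated bound.
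\end{proof}

\section{Superfast First-Order Method}

In this section $q=1$ and $p\ge2$. For integers $1\le k\le N$ define
\[
a_k=\min_{k\le j\le N}\frac{j^2}{k^2}\cdot\frac{\sigma_jR^2}{N^2},\qquad b_k=\frac{k^{(p-1)/2}L_pR^{p+1}}{N^{(3p+1)/2}},\qquad
\mathcal E(N)=\max\Big\{a_N,\ \max_{k\le N}\min\{a_k,b_k\}\Big\}.
\]
We show that $\mathcal E(N)$ is essentially the minimax error. Note that
\[
\mathcal E(N)\le\max\Big\{\frac{\sigma_NR^2}{N^2},\ \frac{L_pR^{p+1}}{N^{p+1}}\Big\}.
\]
The first term is needed already for quadratics. The second is the rate of Nesterov's accelerated tensor method of order $p$ \cite{nesterov2021implementable}. For $p=2$, $b_k$ is the optimal rate with one Hessian per $k$ gradients \cite{zhang2026lazy}.

\begin{algorithm}[H]
\caption{First-Order Step, $\Lambda=\Gamma=1$}\label{alg_first}
\begin{algorithmic}[1]
\STATE Find $x''\in[x,v]$ with $G(x'')\le G(x)$ and $\la g,v-x''\ra\ge-1$, where $g=\nabla G(x'')$.
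\STATE If $G(x'')\le G(x)-1$, \textbf{return} (D) with $x'=x''$.
\STATE If $\|g\|_{M^{-1}}\le2$, \textbf{return} (C) with $g$ and $x'=x''$.
\STATE Set $h=-M^{-1}g/\|g\|_{M^{-1}}$. If $G(x''+h)\le G(x'')-1$, \textbf{return} (D) with $x'=x''+h$.
\RETURN (W) with $h$ and $x'=x''$.
\end{algorithmic}
\end{algorithm}

In the first line, take an endpoint if $G$ is monotone on the segment. Otherwise make $J$ bisections on the sign of the directional derivative and take the left end. This suffices by \eqref{eq_J}. In case (C), $G(w)\le G(x)-\Delta/2$ implies $\la g,v-w\ra>\Delta/2-2\ge\frac\Delta8\|g\|_{M^{-1}}$. In case (W), $B_G(x'+h,x')>-1+2=1$. So the step is valid.

For $p\ge4$ a single Hessian does not describe the nearby curvature, and the curved directions can change along the trajectory. We therefore add up witnesses on many levels. The next lemma lets us do so with a constant loss per level. Its proof is the symmetrization argument of Nisan and Szegedy \cite{nisan1994}.

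\begin{lemma}\label{lem_markov}
Let $F$ be convex with $L_p$-Lipschitz $p$th derivative, and let $\Sigma=\sum_i\Sigma_i$ with $\Sigma_i\succeq0$. Then
\[
Q_F(z,\Sigma)\ge p^{-2}\sum_iQ_F(z,\Sigma_i)-L_p(\tr\Sigma)^{(p+1)/2}.
\]
\end{lemma}
\begin{proof}
Put $\eta(\Sigma')=L_p(\tr\Sigma')^{(p+1)/2}$, and let $\pi(\Sigma')$ be $Q_F(z,\Sigma')$ with $F$ replaced by $\Omega_p(F,z;\cdot)$. Then $\pi$ is a polynomial of degree at most $p/2$ with $\pi(0)=0$. Taylor's formula gives $|\pi(\Sigma')-Q_F(z,\Sigma')|\le\eta(\Sigma')$.

Let $\chi_i$ be independent Bernoulli variables with mean $\theta$. Then $\Pi(\theta)=\E\pi(\sum\chi_i\Sigma_i)$ is a polynomial of degree at most $p/2$, and $\Pi'(0)=\sum_i\pi(\Sigma_i)$. By monotonicity of $Q_F$, we have $|\Pi|\le Q_F(z,\Sigma)+\eta(\Sigma)$ on $[0,1]$. Markov's inequality for polynomials gives $\Pi'(0)\le\frac{p^2}2(Q_F(z,\Sigma)+\eta(\Sigma))$. It remains to use $\sum_i\eta(\Sigma_i)\le\eta(\Sigma)$.
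\end{proof}

A bound on one eigenvalue is not preserved when Hessians are averaged. The next lemma recovers an averaged bound on a subspace of small codimension.

We use the $MM^*$ estimate \cite{figiel1979,pisier1989}. For a symmetric convex body $U$ in a Euclidean space of dimension at most $m$, there is $A\succ0$ such that a standard Gaussian vector $\zeta$ satisfies
\[
\E\|A\zeta\|_U\le1,\qquad\E\|A^{-1}\zeta\|_{U^\circ}\le Cm\ln(2m).
\]
We also use Borell's inequality \cite{borell1974}: a seminorm of a centered Gaussian vector exceeds $r$ times its mean with probability at most $2e^{-cr}$.

\begin{lemma}\label{lem_subspace}
Let $f$ be convex, with $\lambda_1(\nabla^2f)\le L$ and $\lambda_j(\nabla^2f)\le\sigma\le L$ everywhere. Let $\dim V\le m$, and suppose that $\ln(eL/\sigma)\le J$ and $\ln(2m)\le J$. For every $z$ and $t>0$, there is an orthogonal projector $P$ onto a subspace of codimension at most $2jJ$ in $V$ such that
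\[
Q_f(z,t^2P)\le C\sigma t^2J^4m^2/j .
\]
\end{lemma}
\begin{proof}
Put $k'=2jJ$. If $\dim V\le k'$, take $P=0$. Otherwise define on $V$, for a number $\varrho>0$ chosen below,
\[
\psi(w)=f(z+w)+f(z-w)-2f(z)+\sigma\|w\|^2,\qquad U=\{w:\psi(w)\le\sigma\varrho^2\}.
\]
The body $U$ is symmetric and lies in the ball of radius $\varrho$. Take $A$ from the $MM^*$ estimate. Let $W$ be spanned by eigenvectors for the $k'$ smallest eigenvalues of $A$, and let $a$ be the largest of these eigenvalues. Let $Z$ be the polar of $U\cap W$ within $W$.

For $y\in\sigma\varrho^2Z$, the function $\psi-\la y,\cdot\ra$ vanishes at $0$ and is nonnegative on the boundary of $U\cap W$. So it has a critical point inside. Thus $\sigma\varrho^2Z$ lies in the gradient image of $U\cap W$. The Hessian of $\psi$ on $W$ has all eigenvalues at most $4L$, and all but $2j$ of them are at most $4\sigma$. Its determinant is therefore at most $(4e\sigma)^{k'}$. The unit ball of $W$ has volume at most $(2\pi e/k')^{k'/2}$. Hence $\operatorname{vol}Z\le\big(C/(\varrho\sqrt{k'})\big)^{k'}$.

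The projection of $U^\circ$ onto $W$ is $Z$. So with probability at least $\frac12$, the projection of $A^{-1}\zeta$ lies in $CmJ\cdot Z$. Its density is at most $a^{k'}$. Comparing with the volume bound gives $a\ge c\varrho\sqrt{k'}/(mJ)$.

Let $P$ project onto the orthogonal complement of $W$ in $V$. Then $a^2P\preceq A^2$, so $\E\|tP\zeta\|_U\le t/a$. Choose $\varrho=CtJ^2m/\sqrt j$ with $C$ large. By Borell's inequality, $tP\zeta\notin U$ with probability at most $e^{-2J}\le(\sigma/L)^2$. Since $\psi(w)\le2L\|w\|^2$, the Cauchy--Schwarz inequality gives
\[
2Q_f(z,t^2P)\le\E\psi(tP\zeta)\le\sigma\varrho^2+C\sigma t^2m .
\]
As $m\ge j$, the claim follows.
\end{proof}

We can now bound the number of witnesses.

\begin{theorem}\label{thm_first}
Let $p\ge2$, $\e>0$ and $\e\ge\mathcal E(N)$. Under \eqref{eq_class}, a deterministic method reaches accuracy $\e$ with at most $N(\ln\kappa)^{C\sqrt{\ln2N}}$ evaluations of the function and its gradient. If $\kappa$ is polynomial in $N$, this number is $N^{1+o(1)}$.
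\end{theorem}
\begin{proof}
Let $k$ be the smallest index with $a_k\le\e$, and let $j$ attain the minimum in $a_k$. If $k>1$, then $a_{k-1}>\e$. So $b_{k-1}\le\e$ and $b_k\le2^p\e$. Put
\[
\ell=\lceil\sqrt{\ln2N}\rceil,\qquad J=\lceil C_0\ln\kappa\rceil,\qquad\Delta=NJ^{C_1\ell}.
\]
As in Theorem~\ref{thm_high}, we may assume $\Delta^2\le\kappa$. After normalization, $L\le\kappa$ and
\begin{equation}\label{eq_small}
\sigma_j\le\sigma:=(k/j)^2J^{-C_1\ell},\qquad L_p\le2^pk^{-(p-1)/2}J^{-C_1\ell}\quad\text{if }k>1 .
\end{equation}

\emph{Parameters.} We use Algorithms~\ref{alg_env} and~\ref{alg_first}. If $k=1$, take $d=1$, $\mu_1=j$ and $m=8jJ^2$. If $k>1$, take $d=\ell+2$, $\mu_i=k^{(i-1)/\ell}$ for $1\le i\le\ell+1$, and $\mu_d=j$. In this case also put
\[
X=3J(2J)^\ell k^{1+1/\ell},\qquad m_1=\lceil4p^{2\ell+2}X\rceil,\qquad m=8Jm_1\lceil j/k\rceil .
\]
Since $k^{1/\ell}\le e^\ell$, we have $m_1\le kJ^{C\ell}$. In both cases $8jJ^2\le m\le jJ^{C\ell}$ and $T\le\Delta J^{C\ell}$, with $C$ independent of $C_0$ and $C_1$.

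The numbers $m,T,1/\sigma$ and the traces of all covariances used below are at most $\kappa^C$. So for large $C_0$ and $C_1$, condition \eqref{eq_J} holds, and the last term in \eqref{eq_transfer} is at most $1$. Also $\ln(eL/\sigma)$, $\ln(2m)$ and $\ln(1+mL^2)$ are at most $J$.

Suppose that a root call with anchor $z$ records $m$ witnesses. Put $r=110Jj/k$. Apply Lemma~\ref{lem_subspace} to the span of $y_1,\dots,y_m$, with $t^2=2r^2$. For large $C_1$ it gives a projector $P$ with
\begin{equation}\label{eq_upperQ}
Q_f(z,2r^2P)\le jJ^{(C-C_1)\ell}<j .
\end{equation}
Lemma~\ref{lem_witness} applies to this $P$ and provides $u_t$ and $\mathcal I$. We will find $\Sigma\preceq2r^2P$ with $Q_f(z,\Sigma)\ge j$, contradicting \eqref{eq_upperQ}.

If $k=1$, take $\Sigma=r^2u_tu_t^\top$ for any $t\in\mathcal I$. Lemma~\ref{lem_witness} and \eqref{eq_transfer} give $Q_f(z,\Sigma)\ge10Jj-2Jj-2\ge j$.

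\emph{Adding up the witnesses.} Let $k>1$. By \eqref{eq_children}, the root call has at most $2Jj/k$ subcalls. So one of them, $\nu^*$, contains at least $m_1$ witnesses from $\mathcal I$. Keep exactly $m_1$ of these.

For each call $\nu$ inside $\nu^*$, including $\nu^*$ itself, let $F_\nu$ be its function and $z_\nu$ its anchor. Let $\Sigma_\nu=(55J)^2\sum u_tu_t^\top$, summed over the kept witnesses recorded during $\nu$. Let $S_i$ be the sum of $Q_{F_\nu}(z_\nu,\Sigma_\nu)$ over these calls of level $i$.

On each level, the remainders in Lemma~\ref{lem_markov} add up to at most $L_p((55J)^2m_1)^{(p+1)/2}$. By \eqref{eq_small}, this is at most $X$ for large $C_1$.

For a kept witness in a call $\nu$ of level $1$, Lemma~\ref{lem_witness} and \eqref{eq_transfer} give
\[
Q_{F_\nu}(z_\nu,(55J)^2u_tu_t^\top)\ge5J-2J-2\ge1 .
\]
So $S_1\ge p^{-2}m_1-X$ by Lemma~\ref{lem_markov}.

For $2\le i\le\ell+1$, there are at most $(2J)^\ell k/\mu_{i-1}$ calls of level $i-1$ inside $\nu^*$. By \eqref{eq_transfer}, moving one of them to the anchor of its parent loses at most $3J\mu_i$. The total loss is at most $X$. Lemma~\ref{lem_markov} then gives
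\[
S_i\ge p^{-2}(S_{i-1}-X)-X .
\]
Therefore $S_{\ell+1}\ge p^{-2\ell-2}m_1-\frac53X\ge X\ge3Jk$.

Finally, put $\Sigma=(2j/k)^2\Sigma_{\nu^*}\preceq2r^2P$. By convexity, $Q_{F_{\nu^*}}(z_{\nu^*},\Sigma)\ge6Jj$. One more use of \eqref{eq_transfer} gives $Q_f(z,\Sigma)\ge4Jj-1\ge j$, as required.

So Theorem~\ref{thm_env} applies. There are $JT$ steps. Each step, with the exit tests that follow it, costs $J^{O(d)}$ calls.
\end{proof}

The lower bound needs a chain whose eigenvalues decay at every point, including those where many pieces of a maximum are equal. We nest the smoothed maxima and place a quadratic chain inside each piece.

\begin{lemma}\label{lem_hard}
Let $k,K\ge1$ be integers and $\Theta=3(1+\lceil\log_2K\rceil)$. There is a convex $1$-chain $F\in C^\infty(\R^{kK})$ with a minimizer of norm $5\Theta kK^{3/2}$ such that, everywhere,
\[
\|D^{p+1}F\|\le C,\qquad\lambda_j(\nabla^2F)\le C\min\{1,(k/j)^2\}.
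\]
Moreover, $F(\xi)-\min F\ge2K\Theta$ whenever the last coordinate of $\xi$ is zero.
\end{lemma}
\begin{proof}
Fix a smooth convex $\chi$ with $\chi(t)=0$ for $t\le-2$ and $\chi(t)=t+\frac32$ for $t\ge-1$. Then $t_+\le\chi(t)\le t_++\frac32$. Put $i_*=\lceil\log_2K\rceil$ and $Z=\sum_{i=0}^{i_*}2^{-i}$. For $u\in\R$ and $x\in\R^{k-1}$ define the convex function
\[
S(u,x)=\frac1Z\sum_{i=0}^{i_*}\chi(t_i),\qquad t_i=2^{-i}\Big(u+\sqrt{4^i+\|x\|^2}\Big).
\]
It satisfies $\pi:=\partial_uS\in[0,1]$ and $0\le S-(u+\|x\|)_+\le\Theta$. It vanishes if $x=0$ and $u\le-6K$. Near any point with $u+\|x\|\ge0$, it equals $u$ plus a smooth function of $\|x\|^2$.

Let $i$ be the first index with $t_i>-2$. If there is none, all derivatives of $S$ vanish. Otherwise $\|D^rS\|\le C2^{-ri}$. Either $i=i_*$, or $t_{i+1}\ge t_i/2>-1$ and so $\pi\ge2^{-i-2}$. In all cases,
\begin{equation}\label{eq_S}
\|D^rS\|\le C(\pi+1/K)^r,\qquad1\le r\le p+1 .
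\end{equation}

Split $\xi$ into blocks $\xi^1,\dots,\xi^K\in\R^k$. Put $z_b=\xi^b_1/\sqrt k$ and $x_b=(\xi_i^b-\xi_{i+1}^b)_{i<k}$. If $\xi^b_k=0$, then $z_b+\|x_b\|\ge0$. Define
\[
V_{K+1}=-2K\Theta,\qquad V_b=V_{b+1}-\Theta+S(z_b-V_{b+1}+\Theta,\ x_b),\qquad F=V_1 .
\]
The recursion is jointly convex and nondecreasing in $V_{b+1}$, so $F$ is convex. Also
\[
\max\{z_b+\|x_b\|,\ V_{b+1}-\Theta\}\le V_b\le\max\{z_b+\|x_b\|+\Theta,\ V_{b+1}\}.
\]
Hence $F\ge-3K\Theta$, with equality when all coordinates equal $-5K\Theta\sqrt k$. If $\xi_k^K=0$, then $V_K\ge0$ and $F\ge-K\Theta$.

Suppose that the coordinates after the $t$th vanish, and that coordinate $t+1$ lies in block $b$. Then $V_{b+1}\le\Theta$ and $z_b+\|x_b\|\ge0$. So locally $V_b$ equals $z_b$ plus a function of $\|x_b\|^2$. Its gradient involves only coordinates up to $t+1$. Thus $F$ is a $1$-chain.

Let $\pi_b$ be the value of $\pi$ on level $b$, and put $\bar\pi_b=\pi_b+1/K$. Along any line of unit speed, the chain rule, \eqref{eq_S} and induction on $r$ give
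\[
|V_b^{(r)}|\le(1-\pi_b)|V_{b+1}^{(r)}|+C\bar\pi_b .
\]
Unrolling this inequality gives $|V_b^{(r)}|\le2C$ for all $b$. This closes the induction and bounds all derivatives of orders $1$ to $p+1$.

Finally, put $W_b=\prod_{i<b}(1-\pi_i)$. Then $\nabla^2F=\sum_bW_bA_b^\top(\nabla^2S)A_b$, where $A_b$ is the Jacobian of $(z_b-V_{b+1},x_b)$. The $b$th term has rank at most $k$ and norm at most $Cc_b^2$, where $c_b=\sqrt{W_b}\,\bar\pi_b$. Since $\sqrt{W_b}\,\pi_b\le2(\sqrt{W_b}-\sqrt{W_{b+1}})$, we have $\sum c_b\le3$. After removing the $i$ terms with the largest $c_b$, the remaining sum has trace at most $Ck/i$. Hence $\lambda_{2ik}(\nabla^2F)\le C/i^2$. Together with $\lambda_1\le C$, this proves the eigenvalue bound.
\end{proof}

\begin{theorem}\label{thm_first_lower}
Let $p\ge2$. For every deterministic first-order method with at most $N/2$ calls, there is a convex function satisfying \eqref{eq_class}, with $\|x_*\|\le R$, on which its error is at least $c\,\mathcal E(N)/\ln^p(2N)$.
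\end{theorem}
\begin{proof}
The quadratic $\frac{\sigma_N}8\big[(\xi_1-R/\sqrt N)^2+\sum_{i=2}^N(\xi_i-\xi_{i-1})^2\big]$ is a $1$-chain in the class. It forces error $a_N/8$.

Now fix $k\le N$ and put $K=\lfloor N/k\rfloor$, so that $N/2<kK\le N$. Take $f(\xi)=AF(\xi/\varrho)$, with $F$ from Lemma~\ref{lem_hard} and
\[
\varrho=\frac R{5\Theta kK^{3/2}},\qquad A=c\min\Big\{\varrho^2\min_{k\le j\le N}(j/k)^2\sigma_j,\ L_p\varrho^{p+1}\Big\}.
\]
This function is in the class. The resisting oracle forces error $2K\Theta A\ge c\,\Theta^{-p}\min\{a_k,b_k\}$.
\end{proof}

For $\sigma_j=\tau j^{-\beta}$, write $k=N/K$. Up to constants depending on $\tau,L_p,R$,
\[
a_k=N^{-2-\beta}K^{\min\{\beta,2\}},\qquad b_k=N^{-p-1}K^{-(p-1)/2}.
\]
So by Theorems~\ref{thm_first} and~\ref{thm_first_lower}, the optimal first-order rate is $N^{-\alpha_1+o(1)}$, where
\[
\alpha_1=2+\beta-\bar\beta\min\Big\{1,\ \frac{2(\beta+1-p)_+}{2\bar\beta+p-1}\Big\},\qquad\bar\beta=\min\{\beta,2\}.
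\]
This equals the exponent $2+\beta$ for quadratics if and only if $p\ge\beta+1$.

\section{Machine Learning Applications}

Consider the empirical risk
\[
f(x)=\frac1m\sum_{i=1}^m\phi_i(\la a_i,x\ra),\qquad\|a_i\|\le1,
\]
with convex losses satisfying $\phi_i''\le1$ and $|\phi_i^{(p+1)}|\le L_p$. Assume that it has a minimizer with $\|x_*\|\le R$. Then \eqref{eq_class} holds on the whole space, with $\sigma_j$ equal to the eigenvalues of $\frac1m\sum a_ia_i^\top$. Their sum is at most $1$.

Suppose that every derivative of the losses of order two or more is bounded, as for a mollified hinge or Huber loss. Then Theorem~\ref{thm_high} gives a second-order rate $N^{-\alpha}$ for every $\alpha<11/2$, in place of $N^{-5}$. If the eigenvalues of the data decay like $j^{-\beta}$, Theorem~\ref{thm_first} gives the first-order rate $N^{-2-\beta+o(1)}$, as for least squares. The constants do not depend on $m$ or on the dimension.

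Our assumptions do not require one matrix of small trace to dominate all the Hessians. For example, $\ln\sum_i\exp(\la a_i,x\ra-b_i)$ with $\|a_i\|\le1$ has Hessian trace at most $1$, although its curved directions change with $x$.

The lower bounds concern the whole class \eqref{eq_class}, not these subclasses. For the logistic loss and for log-sum-exp, Hessian stability gives linearly convergent second-order methods \cite{carmon2020ball}.

\section{Conclusion}

Under a global decay of the Hessian spectrum, smoothness beyond the order of the oracle continues to improve the optimal deterministic rate. For first-order methods the improvement ends exactly at the rate for quadratics. For second-order methods with bounded trace, the exponent grows from $5$ towards $11/2$.

Several questions remain open. For $q\ge2$ and $\beta>1$, Theorem~\ref{thm_high} applies, but we have no matching lower bound. Lemma~\ref{lem_typical} uses the trace bound far from the iterates, so a bound only near the starting point may lead to different exponents. Our lower bounds do not cover randomized methods, and we do not know whether the overhead in Theorem~\ref{thm_first} can be made polylogarithmic. Finally, the envelope computes exact Gaussian centroids, and for $q\ge3$ the step minimizes a polynomial globally over an ellipsoid. A practical method with the same oracle complexity would be of interest.

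\end{document}
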